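# Optimal order of convergence of Newton-type methods at singular zeros of analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local convergence for real or complex analytic systems is studied with no hypothesis on the rank of the derivative. We construct a nested Newton method that uses only function values. It converges with R-order at least two from a ball around any zero, isolated or not, provided that one integer parameter is large enough. At a zero of finite multiplicity, its cost per iteration is polylogarithmic in the multiplicity. A matching lower bound is proved for all deterministic methods that evaluate the system and its derivatives up to a fixed order. Consequently, for a fixed number $m\ge2$ of unknowns and zeros of corank at most $\nu\ge1$ and multiplicity at most $\mu$, the optimal asymptotic cost of doubling the number of correct digits, in exact arithmetic, is of order $(\log\mu/\log\log\mu)^{\min\{\nu,m-1\}}$ evaluations as $\mu\to\infty$.

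**Keyword:** Singular system; Newton's method; Convergence ball; Multiplicity; Optimal order of convergence.

## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $F:\Omega\subseteq\mathbb K^m\to\mathbb K^l$ be analytic. The standard way to refine an approximate solution of

$$F(x)=0\tag{1.1}$$

is Gauss-Newton's method

$$x_{n+1}=x_n-DF(x_n)^\dagger F(x_n),\tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse. Its quadratic convergence was quantified by Smale [18] for invertible derivatives and by Shub and Smale [17] for surjective ones. Li, Hu and Wang [14] carried this theory over to a class of singular systems; see also [7]. Their convergence balls around a zero $x^*$ rest on an inequality for the residual and on the condition

$$\operatorname{rank}DF(x)\le\operatorname{rank}DF(x^*)\quad\text{for each $x$ near }x^*.\tag{1.3}$$

Zeng [20] uses a truncated inverse, and assumes instead that the zero set is a manifold whose dimension is the nullity of $DF$.

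Both hypotheses fail at every isolated multiple zero, and there (1.2) may not even converge [8]. In one variable the remedy goes back to Schröder [16]. Newton's method applied to $f/f'$ converges quadratically at zeros of every multiplicity, at a cost independent of the multiplicity.

In several variables the usual remedy is deflation, which adds equations built from derivatives until the zero becomes regular. For isolated zeros we refer to [3, 6, 9, 11, 13], and to [5, 12, 15] for special singularities. Hauenstein and Wampler [10] extended deflation to non-isolated zeros of polynomial systems. The cost grows with the multiplicity $\mu$. For instance, the overhead of Lecerf's iteration [11] is about $\mu^2$. To our knowledge, all bounds available for general isolated zeros are at least linear in $\mu$. In the other direction, the classical upper bounds on the order of convergence [2, 19] detect no loss due to singularity, so they leave room for a multivariate method as cheap as Schröder's.

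The purpose of this paper is to find the exact price of dropping (1.3). Write

$$\Lambda(P)=\frac{\log P}{\log\log P}.$$

Our first result is a method with one integer parameter $P$, which is given a starting point and a bound for its error and uses only values of $F$. For every zero of every analytic system there is a $P_0$ such that, for $P\ge\max\{P_0,16\}$, the method converges locally with R-order at least two. If the zero has finite multiplicity $\mu$, then $P_0\le\mu$. For fixed $m\ge2$, one doubling of the number of correct digits takes $O(\Lambda(P)^{m-1})$ evaluations asymptotically.

Our second result is that this cannot be improved. Let $\exp E_k(m,\nu,\mu)$ be the best order of convergence per evaluation that a deterministic method can guarantee at all zeros of corank at most $\nu$ and multiplicity at most $\mu$ of square analytic systems. Here an evaluation returns the derivatives up to order $k$, and memory and computation are unrestricted. We prove that, for fixed $m\ge2$, $1\le\nu\le m$ and $k\ge0$,

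$$E_k(m,\nu,\mu)\asymp\left(\frac{\log\log\mu}{\log\mu}\right)^{\min\{\nu,m-1\}}\quad\text{as }\mu\to\infty.\tag{1.4}$$

Thus the polynomial dependence on $\mu$ can be avoided, but Schröder's theorem already fails for zeros of corank one in two variables. We also show that a cost exponential in the corank is unavoidable for such methods.

Several ingredients come from earlier work. Cutting a zero out by successive smooth hypersurfaces is due to Lecerf [11], and Schröder's iteration along an implicit curve is used in [5]. Locating a cluster by a contour integral is the idea of Delves and Lyness [4]. Our use of weighted orders is modelled on resolution of singularities, in particular on [1]. The new point of the construction is that the hypersurfaces are defined by residues along curves with integer weights, and these residues can be computed without derivatives of order comparable to $\mu$. The lower bound starts from the device in [2] of perturbing a function by a multiple of one that vanishes at the earlier evaluation points. We add a way of concealing a perturbation of one equation behind the preceding ones, and then nest it.

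Section 2 reduces an arbitrary zero to a zero of a system with surjective derivative. The method and its convergence ball are given in section 3, and the bound for arbitrary methods in section 4. Section 5 contains (1.4) and further applications.

## 2 Preliminaries

We use the maximum norm on vectors, and write $x_{>j}=(x_{j+1},\dots,x_m)$ and $x_{\ge j}=(x_j,\dots,x_m)$. The *corank* of a zero $x^*$ is $m-\operatorname{rank}DF(x^*)$. Its *multiplicity* $\mu$ is the dimension of the ring of analytic germs at $x^*$ modulo the components of $F$. If $\mu<\infty$, the $\mu$-th power of the maximal ideal lies in the ideal of $F$. Hence

$$\|F(x)\|\ge \mathrm{const}\cdot\|x-x^*\|^p\quad\text{for each }x\in\mathbb K^m\text{ near }x^*\tag{2.1}$$

holds with $p=\mu$ and a positive constant.

**Definition 2.1.** A *$k$-method* receives $x_0\in\Omega$ and $\delta>0$. For $N=1,2,\dots$ it chooses a point $y_N\in\Omega$, is told $F(y_N),\dots,D^kF(y_N)$, and returns an approximation $z_N$. Its choices are arbitrary deterministic functions of the input and of the answers so far.

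Its *efficiency* at an isolated zero $x^*$ is the supremum of the $E>0$ with the following property, and is $0$ if there are none. For all sufficiently small $\delta$ and all $x_0$ with $\|x_0-x^*\|\le\delta$,

$$\|z_N-x^*\|\le\exp(-e^{EN})\quad\text{for all large }N.$$

We denote by $E_k(m,\nu,\mu)$ the supremum, over all $k$-methods, of the infimum of the efficiency over all zeros of corank at most $\nu$ and multiplicity at most $\mu$ of analytic systems with $l=m$.

Efficiency $E$ corresponds to $(\log2)/E$ evaluations for each doubling of the number of correct digits.

For the analysis in sections 2 and 3 we put $x^*=0$, assume $F\not\equiv0$ near $0$, and extend $F$ holomorphically. Given positive integer weights for the variables, the *order* of a vector-valued power series is the least weighted degree of its terms. Its *initial form* is the sum of the terms of that degree.

We construct inductively analytic germs $\varphi_j$ with $\varphi_j(0)=0$, coordinates

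$$u_j=x_j-\varphi_j(x_{>j}),$$

and finite sets $\mathcal W_j$ of $j$-tuples of positive integers. Define $G_j$ by $G_j(u_1,\dots,u_j,x_{>j})=F(x)$. At the start, $G_0=F$ and $\mathcal W_0$ consists of the empty tuple.

Suppose stage $j$ has been reached. For $w\in\mathcal W_j$ and $R\in\{1,2,4,\dots\}$, let $I_{R,w}$ be the initial form of $G_j$ when $u_i$ has weight $Rw_i$ and the variables $x_{>j}$ have weight one. Let $R_j$ be the least $R$ for which some $I_{R,w}$ involves $x_{>j}$. If there is none, put $R_j=\infty$ and $J=j$, and stop. Thus $R_0=1$ and $1\le J\le m$. If $R_j<\infty$, put

$$t_j=\lceil R_j/2\rceil,\qquad\mathcal W_{j+1}=\{(t_jw,1),\ (R_jw,1):w\in\mathcal W_j\}.\tag{2.2}$$

Choose a vector $(c,v)\in\mathbb K^j\times\mathbb K^{m-j}$ of positive integers, a tuple $w\in\mathcal W_j$, a component $I$ of $I_{R_j,w}$, and an index $i>j$, such that

$$I(c,v)\ne0\quad\text{and}\quad\frac{\partial I}{\partial x_i}(c,v)\ne0.\tag{2.3}$$

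We take the first such choice in a fixed enumeration by increasing $\|(c,v)\|$, and renumber $x_{>j}$ so that $i=j+1$. With $W=R_jw$, let $h_{j+1}(s,\zeta)$ be the chosen component of

$$G_j(c_1s^{W_1},\dots,c_js^{W_j},\ \zeta+sv),\qquad\zeta\in\mathbb C^{m-j}.$$

Then $h_{j+1}(s,0)=I(c,v)s^M(1+O(s))$, where $M$ is the weighted degree of $I$. For small $\varepsilon>0$, define the analytic germ

$$a_{j+1}(\zeta)=\frac1{2\pi\mathrm i}\oint_{|s|=\varepsilon}\log\frac{h_{j+1}(s,\zeta)}{I(c,v)s^M}\,ds.\tag{2.4}$$

It does not depend on $\varepsilon$, and its Taylor coefficients lie in $\mathbb K$. Clearly $a_{j+1}(0)=0$. Differentiation under the integral gives

$$\frac{\partial a_{j+1}}{\partial x_{j+1}}(0)=\frac1{I(c,v)}\frac{\partial I}{\partial x_{j+1}}(c,v)\ne0.$$

So $a_{j+1}=0$ is a graph $x_{j+1}=\varphi_{j+1}(x_{>j+1})$. This completes stage $j+1$.

The triangular system $(a_1,\dots,a_J)$ has surjective derivative, and its zero set is the manifold

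$$S=\{u_1=\dots=u_J=0\}.$$

For $1\le j\le J$ and $w\in\mathcal W_j$, let $M(w)$ be the weighted degree of $I_{1,w}$. Since $w_j=1$, the passage from $G_{j-1}$ to $G_j$ is a change of coordinates among variables of weight one. Hence $M(w)$ is also the order of $G_{j-1}$ for the weights $(w,1,\dots,1)$. Put

$$P_0=\max_{1\le j\le J}\ \max_{w\in\mathcal W_j}M(w),\qquad B_j=t_j\cdots t_{J-1},\qquad\lambda_j=\max_{j\le i\le J}|u_i|^{B_j/B_i},\tag{2.5}$$

where $B_J=1$. The exponents $B_j/B_i$ are positive integers. So $\lambda_j$ is a Lipschitz function of $x_{\ge j}$ near $0$, and it vanishes on $S$.

**Lemma 2.1.** *Let $1\le j\le J$ and $w\in\mathcal W_j$.*

*(i) We have $B_i/B_j\le w_i\le2^{m-1}B_i/B_j$ for $i\le j$, and $B_1\le P_0$. If $j<J$, then $R_j\le2P_0$.*

*(ii) Near $0$, if $u_i=O(\varrho^{w_i})$ for $i<j$ and $\lambda_j(\zeta)=O(\varrho)$, then $G_{j-1}(u,\zeta)=O(\varrho^{M(w)})$.*

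*(iii) $F$ vanishes on $S$.*

*(iv) If (2.1) holds, then $J=m$ and $P_0\le p$.*

**Proof.** We first show that

$$M((t_jw,1))=t_jM(w)\quad\text{for }j<J.\tag{2.6}$$

This is clear if $t_j=1$. Otherwise $t_j<R_j$, so neither $I_{1,w}$ nor $I_{t_j,w}$ involves $x_{>j}$. Both orders can then be read from $G_j(u,0)$, which gives (2.6). By iteration,

$$\bar w=(B_jw,B_{j+1},\dots,B_J)\in\mathcal W_J\quad\text{and}\quad M(\bar w)=B_jM(w).$$

Taking $j=1$ gives $B_1\le P_0$. The rest of (i) follows from $t_j\le R_j\le2t_j$ and (2.2).

Since $R_J=\infty$, no $I_{R,\bar w}$ involves $x_{>J}$. Therefore each monomial $u^\alpha x_{>J}^\beta$ of $G_J$ satisfies

$$R\,\bar w\cdot\alpha+|\beta|\ge R\,M(\bar w)\quad\text{for }R=1,2,4,\dots$$

Letting $R\to\infty$ gives $\bar w\cdot\alpha\ge M(\bar w)\ge1$, which proves (iii). It also shows that $G_J=O(\sigma^{M(\bar w)})$ whenever $u_i=O(\sigma^{\bar w_i})$ for all $i\le J$. The choice $\sigma=\varrho^{1/B_j}$ gives (ii).

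Under (2.1) the zero is isolated in $\mathbb K^m$, so $J=m$ by (iii). Moreover, $M(w)$ is at most the ordinary order of $G_{j-1}(0,\cdot)$, which is at most $p$. $\square$

The next lemma recovers the residue $a_j$ from derivatives at a single point. Their order does not depend on $M$.

For an integer $q\ge2$, let $\pi_q$ be the polynomial of degree $12q+1$ with $\pi_q(-1)=1$ that has a double root at $0$ and simple roots at the integers of $[-6q,6q]\setminus\{-1,0\}$. Define

$$A_{q,r}[h](\zeta)=\Big[s\,\pi_q(s\partial_s)\log h(s,\zeta)\Big]_{s=r}.\tag{2.7}$$

This is a rational expression in $r$ and the derivatives $\partial_s^ih(r,\zeta)$ with $i\le12q+1$.

**Lemma 2.2.** *Let $M$ be the order of $h_j(\cdot,0)$. Let $\zeta_0$ and $r>0$ be small, with $\lambda_j(\zeta_0)=O(r^2)$. Suppose that $\tilde h$ is holomorphic and $\tilde h-h_j=O(r^{M+6q})$ for $|s-r|\le r/2$, $\|\zeta-\zeta_0\|\le r^2$. Then*

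$$A_{q,r}[\tilde h](\zeta)=a_j(\zeta)+O(r^{6q})\quad\text{for }\|\zeta-\zeta_0\|\le r^2.$$

**Proof.** Write $\lambda=\lambda_j(\zeta)$. By Lemma 2.1(ii) and the Lipschitz property of $\lambda_j$,

$$h_j(s,\zeta)=O\big((|s|+\lambda)^M\big).$$

By Cauchy's estimate, the coefficient of $s^i$ in $h_j$ is $O(\lambda^{M-i})$ for $i<M$. The coefficient of $s^M$ tends to $I(c,v)$ as $\zeta\to0$. Hence there are constants $C,\varepsilon>0$ such that, for small $\zeta$,

$$\left|\frac{h_j(s,\zeta)}{I(c,v)s^M}-1\right|\le\frac12\quad\text{for }C\lambda<|s|\le\varepsilon.\tag{2.8}$$

On this annulus the logarithm in (2.4) has a Laurent series $\sum_i\beta_is^i$. Here $\beta_{-1}=a_j(\zeta)$, and $|\beta_i|\le\varepsilon^{-i}$, $|\beta_{-i}|\le(C\lambda)^i$ for $i\ge1$. The operator $\pi_q(s\partial_s)$ annihilates constants and $\log s$, so

$$A_{q,r}[h_j](\zeta)=a_j(\zeta)+\sum_{|i|>6q}\pi_q(i)\beta_ir^{i+1}.$$

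For $\|\zeta-\zeta_0\|\le r^2$ we have $\lambda=O(r^2)$, and the sum is $O(r^{6q})$. Finally, (2.8) gives $\log(\tilde h/h_j)=O(r^{6q})$ for $|s-r|\le r/2$. Cauchy's estimate in $s$ shows that replacing $h_j$ by $\tilde h$ changes (2.7) by $O(r^{6q})$. $\square$

## 3 Convergence ball of a nested Newton method

Fix an integer $P\ge\max\{P_0,16\}$. All estimates below are for sufficiently small $\delta$. Constants in $O(\cdot)$ may depend on $F$, $P$, the orders $q$ and the constants in the hypotheses. They do not depend on $\delta$, the radii or the points. Constants in $\lesssim$ depend only on $m$.

Suppose that a point $\hat x$ is known, with $\|\hat x-\bar x\|=O(\delta)$ for some $\bar x\in S$ near $0$. Put $\delta_m=\delta$ and $\delta_{j-1}=\sqrt{\delta_j}$. We define three procedures at each level $j$. None of them uses the location of $x^*$.

**Jet$_j$.** The inputs are positive integer weights $W=(W_1,\dots,W_{j-1})$, a vector $(c,v)$, a radius $r$, a point $\zeta_0$ and an order $q$. The task is to approximate the derivatives at $(r,\zeta_0)$ of

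$$H(s,\zeta)=G_{j-1}(c_1s^{W_1},\dots,c_{j-1}s^{W_{j-1}},\ \zeta+sv).$$

Set $X_{\ge j}(s,\zeta)=\zeta+sv$. For $i=j-1,\dots,1$, call Walk$_i$ at the point $X_{>i}(r,\zeta_0)$, with order $2^{m+4}q$ and final radius

$$\rho_i=\min\{\delta_{i-1},\ r^{W_i/2^{m+1}}\}.$$

It returns a polynomial $\tilde\varphi_i$. Set $X_i=\tilde\varphi_i(X_{>i})+c_is^{W_i}$.

Then approximate the derivatives of $F$ of order at most $15q$ at $X(r,\zeta_0)$ by forward differences with increment $r^{2P^2+6q}$. This takes at most $(15q+1)^m$ values of $F$. Return the resulting approximations of the derivatives of $F\circ X$ at $(r,\zeta_0)$.

**Step$_j$.** The inputs are $r$, $\zeta_0=(y,z)$ with $y\in\mathbb K$, and $q$. Call Jet$_j$ with the weights and the vector that define $h_j$. Substitute the returned derivatives in (2.7) to approximate the Taylor polynomial of $A_{q,r}[h_j]$ at $\zeta_0$ of degree $2q$. Call the result $\tilde a$. Only derivatives of order at most $14q+1$ are needed.

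Apply $\lceil\log_2q\rceil$ Newton steps to $\tilde a(\cdot,z)$ from $y$, obtaining $y^+$. Return the Taylor polynomial at $z$, of degree $q$, of the function whose graph is the level set of $\tilde a$ through $(y^+,z)$.

**Walk$_j$.** The inputs are $z$, a final radius $\rho\le\delta_{j-1}$, and $q$. Start with $y=\hat x_j$ and $r=\delta_{j-1}$. While $r>\rho$, call Step$_j$, replace $y$ by $y^+$, and replace $r$ by $\max\{r^q,\rho\}$. Then call Step$_j$ once more and return its output. When $j=1$, the loop uses order $2$ in place of $q$, and only the last call uses order $q$.

**Lemma 3.1.** *The procedures have the following properties.*

*(i) Let $j\le\min\{J+1,m\}$, $r\le\delta_{j-1}$, $\zeta_0-\bar x_{\ge j}=O(\delta_{j-1})$ and $M\le2P^2$. Suppose that*

$$G_{j-1}(u,\zeta)=O(r^M)\quad\text{and}\quad\lambda_i=O(r^{W_i/2^m})\quad(i<j)\tag{3.1}$$

*whenever $u_i=O(r^{W_i})$ for $i<j$ and $\zeta-\zeta_0=O(r)$. Then the numbers returned by Jet$_j$ are the derivatives at $(r,\zeta_0)$ of a holomorphic map $\tilde H$ with $\tilde H-H=O(r^{M+6q})$ on the polydisc of radius $r$ about $(r,\zeta_0)$.*

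*(ii) Let $j\le J$, $r\le\delta_{j-1}$, $\zeta_0-\bar x_{\ge j}=O(\delta_{j-1})$ and $\lambda_j(\zeta_0)=O(r^2)$. Then Step$_j$ returns the Taylor coefficients of $\varphi_j$ at $z$ up to degree $q$, with errors $O(r^{2q})$.*

*(iii) Let $j\le J$, $z-\bar x_{>j}=O(\delta_j)$ and $\lambda_j(\varphi_j(z),z)=O(\rho^2)$. Then Walk$_j$ returns these coefficients with errors $O(\rho^{2q})$.*

**Proof.** We use induction on $j$.

(i) Let $\xi=X(r,\zeta_0)$. We claim, for $i=j-1,\dots,1$, that the coefficients of $\tilde\varphi_i$ have errors $O(r^{W_i+6q})$.

If this holds for the indices $\iota$ with $i<\iota<j$, then $u_\iota(\xi)=O(r^{W_\iota})$ for them. Hence $\xi_{>i}-\bar x_{>i}=O(\delta_{j-1})=O(\delta_i)$. The number $\lambda_i(\varphi_i(\xi_{>i}),\xi_{>i})$ is $O(\delta_i)$ by the Lipschitz property, and $O(r^{W_i/2^m})$ by (3.1). So it is $O(\rho_i^2)$. By (iii) at level $i$, the errors are

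$$O\big(\rho_i^{2^{m+5}q}\big)=O(r^{16qW_i})=O(r^{W_i+6q}),$$

which proves the claim.

In particular, $X$ has bounded Taylor coefficients. Let $e_i$ be the Taylor polynomial of degree $15q$ at $(r,\zeta_0)$ of

$$u_i(X)-c_is^{W_i}=(\tilde\varphi_i-\varphi_i)(X_{>i}).$$

Its coefficients are $O(r^{W_i+6q})$. The returned numbers are the derivatives of

$$\tilde H=G_{j-1}\big((c_is^{W_i}+e_i)_{i<j},\ \zeta+sv\big)+e_0,$$

where the polynomial $e_0$ accounts for the finite differences and has coefficients $O(r^{2P^2+6q})$. By (3.1) and Cauchy's estimate, $\partial G_{j-1}/\partial u_i=O(r^{M-W_i})$ in the region concerned. This proves (i).

(ii) Here $(W,1)\in\mathcal W_j$ and $M=M((W,1))\le P$. Lemma 2.1(ii) gives the first condition in (3.1). At the points considered there, $\lambda_j=O(r)$, and Lemma 2.1(i) gives $\lambda_i=O(r^{B_i/B_j})=O(r^{W_i/2^m})$. So (i) applies.

By Lemma 2.2 and Cauchy's estimate with radius $r^2$, the coefficients of $\tilde a$ differ from those of $a_j$ by $O(r^{6q-4q})=O(r^{2q})$. Taking the Taylor remainder into account, all derivatives of $\tilde a-a_j$ of order at most $q$ are $O(r^{2q})$ within distance $O(r^2)$ of $\zeta_0$.

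Now $y-\varphi_j(z)=O(r^2)$, and $\partial a_j/\partial x_j$ is bounded away from zero. Each Newton step turns an error $e$ into $O(e^2+r^{2q})$. Thus $y^+-\varphi_j(z)=O(r^{2q})$. Implicit differentiation gives the assertion for the other coefficients.

(iii) Initially $(y,z)-\bar x_{\ge j}=O(\delta_j)$, so $\lambda_j(y,z)=O(r^2)$. By (ii) and the identity

$$\lambda_j(y,z)=\max\{|y-\varphi_j(z)|,\ \lambda_j(\varphi_j(z),z)\},$$

both estimates persist through the loop. In our calls the length of the loop is bounded independently of $\delta$; see (3.3) below. The last step has $r=\rho$, and (ii) gives the conclusion. $\square$

The procedures need the discrete choices of section 2. These can be found from values of $F$.

**Lemma 3.2.** *Let $\|x_0-x^*\|\le\delta$, with $\delta$ sufficiently small. Then $J$, the numbers $R_j$ and the choices in (2.3) can be determined from $x_0$, $\delta$, $P$ and a number of values of $F$ bounded in terms of $m$ and $P$.*

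**Proof.** Take $\hat x=x_0$, $\bar x=0$ and $r=\sqrt\delta$. Suppose that the stages up to $j<m$ are known. Try $R=1,2,4,\dots$ up to $2P$, and assume that the smaller values have been correctly rejected, so that $R\le R_j$.

For each $w\in\mathcal W_j$ and $(c,v)\in\{1,\dots,2P\}^m$, call Jet$_{j+1}$ with $W=Rw$, $\zeta_0=(x_0)_{>j}$ and $q=2$. Let $M$ be the weighted degree of $I_{R,w}$. Then $M\le RP\le2P^2$. Since $\zeta_0=O(r^2)$, the first condition in (3.1) holds by the definition of $M$.

For the second condition let $i\le j$. By Lemma 2.1(i), the terms of $\lambda_i$ with index at most $j$ are $O(r^{RB_i/B_j})$. The others, present only if $j<J$, are $O(r^{t_jB_i/B_j})$, and $t_j\ge R/2$. Since $W_i/2^m\le(R/2)B_i/B_j$, the condition holds.

Lemma 3.1(i) now gives, at $(r,\zeta_0)$,

$$\tilde H=r^M\big(I_{R,w}(c,v)+O(r)\big),\qquad r\,\partial_{x_i}\tilde H=r^M\big(\partial_{x_i}I_{R,w}(c,v)+O(r)\big)\quad(i>j).\tag{3.2}$$

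The ordinary degree of $I_{R,w}$ is at most $M(w)$ if $R<R_j$, and at most $M((R_jw,1))$ if $R=R_j$. In both cases it is at most $P$. A nonzero polynomial of degree less than $2P$ cannot vanish on the whole grid. So the maximum $\Gamma$ of $\|\tilde H\|$ over the grid has the exact order $r^M$. Also, if (2.3) can be satisfied, it can be satisfied on the grid.

By (3.2), condition (2.3) holds exactly when the corresponding components of $\tilde H$ and $r\,\partial_{x_i}\tilde H$ both exceed $\sqrt r\,\Gamma$ in modulus. This decides whether $R=R_j$ and identifies the first choice. If all $R\le2P$ are rejected, then $j=J$ by Lemma 2.1(i). $\square$

We can now define the method. Let

$$q=\max\{2,\lfloor(\log P)^{1/m}\rfloor\}.$$

Given $(x_0,\delta)$, carry out the set-up of Lemma 3.2 once. An iteration maps $(\hat x,\delta)$ to $(x^+,\delta^q)$ as follows. Put $x^+_{>J}=\hat x_{>J}$. For $j=J,\dots,1$, call Step$_j$ at $(\hat x_j,x^+_{>j})$ with radius $\sqrt\delta$ and order $2q$, and put $x_j^+=y^+$.

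**Theorem 3.1.** *Let $m\ge2$, and let $x^*$ be any zero of an analytic system $F$ that does not vanish identically near $x^*$. Let $P\ge\max\{P_0,16\}$. Then there are $\delta_*,C>0$ such that, if $\|x_0-x^*\|\le\delta\le\delta_*$, the iterates $x_n$ converge to a zero $\bar x$ of $F$ with $\|\bar x-x^*\|\le C\delta$, and*

$$\|x_n-\bar x\|\le\delta^{q^n}\quad\text{for each }n\ge1.$$

*Each iteration uses $\lesssim\Lambda(P)^{m-2}\log P$ values of $F$. If (2.1) holds, then $\bar x=x^*$ and every $P\ge\max\{p,16\}$ is admissible.*

**Proof.** Let $\bar x$ be the point of $S$ with $\bar x_{>J}=(x_0)_{>J}$. Then $\bar x=O(\delta)$, and $F(\bar x)=0$ by Lemma 2.1(iii).

Suppose $\hat x_{>J}=\bar x_{>J}$ and $\hat x-\bar x=O(\delta)$. Proceeding from $j=J$ down to $1$, each call is made at a point where $\lambda_j=O(\delta)$. Lemma 3.1(ii) gives $x_j^+=\varphi_j(x^+_{>j})+O(\delta^{2q})$. Hence $\|x^+-\bar x\|=O(\delta^{2q})$, which is at most $\delta^q$ for small $\delta$. The error estimate follows by induction.

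For the cost, note that all weights passed to Jet are at most $2^mP^2$, both in the set-up and in the iterations. Thus all radii lie between $\delta^{P^{2m}}$ and $\delta^{2^{-m}}$. A walk whose loop has order $q'$ therefore makes at most

$$2+\frac{\log(2^mP^{2m})}{\log q'}\tag{3.3}$$

steps. In an iteration all orders are $\lesssim q$, so each set of finite differences costs $\lesssim q^m\lesssim\log P$ values.

Let $C_j$ be the largest cost of a walk of level $j$. At level one there are $\lesssim\log P$ steps of order two and one further step, so $C_1\lesssim\log P$. At the other levels there are $\lesssim\log P/\log q\lesssim\Lambda(P)$ steps, so

$$C_j\lesssim\Lambda(P)\,(C_1+\dots+C_{j-1}+\log P).$$

Hence $C_j\lesssim\Lambda(P)^{j-1}\log P$. An iteration consists of $J\le m$ steps, and these call walks of level at most $m-1$ only. This gives the stated cost. The last assertion is Lemma 2.1(iv). $\square$

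The regular directions can be eliminated together, which improves the exponent when the corank is small.

**Corollary 3.1.** *Let $1\le\nu\le m-1$. A variant of the method, with its own threshold $P_0$, satisfies Theorem 3.1 at every zero of corank at most $\nu$ and uses $\lesssim\Lambda(P)^{\nu-1}\log P$ values of $F$ per iteration.*

**Proof.** Approximate $DF(x_0)$ within $O(\delta)$, and choose the first minor of largest size whose modulus exceeds $\sqrt\delta$. For small $\delta$ it is a nonzero minor of $DF(x^*)$ of maximal size. It singles out components $F'$ and variables $x'$, and $F'=0$ is a graph $x'=\chi(x'')$. Apply the method, with the same $q$, to

$$\hat F(x'')=F(\chi(x''),x'').$$

This system has at most $\nu$ variables, and it inherits (2.1). Lemmas 3.1 and 3.2 are valid in one variable too. In Walk$_1$ we now use the full order throughout. By (3.3), an iteration makes $\lesssim\Lambda(P)^{\nu-1}$ requests for derivatives of $\hat F$.

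Each request is at a point within $O(\delta^{2^{-m}})$ of $\bar x''$. It is for orders $\lesssim q$ and an accuracy $O(\eta)$, where $\eta\ge\delta^{P^{C'}}$ and $C'$ depends only on $m$. Newton's method for $F'(\cdot,x'')$ from $\hat x'$, with difference quotients of increment $\eta$, gives $\chi(x'')$ within $O(\eta)$ in $\lesssim\log P$ steps. Finite differences of $F$ at the resulting point and implicit differentiation then answer the request. So a request costs $\lesssim\log P$ values. The same Newton iteration updates $x'$ at the end of each iteration.

If there are no variables $x''$, or if $\hat F\equiv0$, only this last update is needed. The case $\hat F\equiv0$ is recognized at $j=0$ in Lemma 3.2 by the test $\Gamma<r^{P+1}$. $\square$

**Remark 3.1.** Under (1.3), the constant rank theorem gives $\hat F\equiv0$. So for the systems of [14] the nested part of the method is empty.

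**Remark 3.2.** By (3.3), the set-up costs $\lesssim P^m(\log P)^m$ values, whatever the final accuracy. The factor $P^m$ comes from the grid. It disappears if one uses at each stage a single fresh random vector $(c,v)$ with a density. Almost surely this vector is not a zero of any nonzero component of an $I_{R,w}$, or of any nonzero partial derivative of one, and the proofs are unchanged. Then $P_0$ and $\delta_*$ depend on the draw, but $P_0\le p$ still holds under (2.1).

## 4 Efficiency of arbitrary methods

Fix $m\ge2$, $k\ge0$ and positive integers $L_1,\dots,L_{m-1}$. Put $T_0=1$ and $\mu_1=1$, and define

$$T_j=L_1\cdots L_j,\qquad d_j=(k+1)T_{j-1},\qquad b_j=11d_j^2,$$

$$A_j=3\mu_j(2b_j)^{L_j},\qquad\mu_{j+1}=6A_jd_{j+1}.\tag{4.1}$$

Let $\mathbb D$ be the open unit polydisc of $\mathbb C^m$, and let $\Omega=\mathbb D\cap\mathbb K^m$. Let $\mathcal A$ be the algebra of bounded holomorphic functions on $\mathbb D$ with Taylor coefficients in $\mathbb K$, with the supremum norm. We consider the systems

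$$F_j=\psi_j^{\mu_j}+\sum_{i<j}g_{ji}F_i\qquad(1\le j\le m),\tag{4.2}$$

with *data* $\psi_j,g_{ji}\in\mathcal A$. The *deviation* of the data is the largest of the norms $\|\psi_j-x_j\|$ and $\|g_{ji}\|$. It will always be at most $1/(10m)$.

By Cauchy's estimate, $x\mapsto x-\psi(x)$ is a contraction with constant $1/5$ on the polydisc of radius $1/2$. So $\psi$ has exactly one zero in $\mathbb D$. This zero is simple and lies in $\Omega$, and it moves by at most $2\tau$ if the data change by at most $\tau$.

The $F_j$ generate the same ideal as the $\psi_j^{\mu_j}$. Hence this point is the only zero of $F$, and it has corank $m-1$ and multiplicity $\mu_1\cdots\mu_m$. Also, (4.2) gives

$$|\psi_j(x)|^{\mu_j}\le2\max_{i\le j}|F_i(x)|.\tag{4.3}$$

The idea is that $\psi_j$ can be observed near its zero set only at points where $F_1,\dots,F_{j-1}$ are extremely small. After each correction in the direction of $\psi_j$, such a point has to be found anew.

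A *run* is a $k$-method together with an input $(x_0,\delta)$. For a given $F$ it has a definite sequence of evaluation points. We say that a function is *$k$-flat* at $y$ if its derivatives of order at most $k$, including order zero, vanish there. A function $U\in\mathcal A$ with $\|U\|\le1$ *locks* the first $N$ points of a run if it is $k$-flat at each of them.

A *$U$-move of size $\tau$* adds to each datum an element of $U\mathcal A$ of norm at most $\tau$. It changes $F$ by a multiple of $U$. If $U$ locks the first $N$ points, the move therefore leaves unchanged these points, the answers at them, the output $z_N$ and the next point $y_{N+1}$.

**Lemma 4.1.** *There is $\tau_*>0$, depending only on $m$, $k$ and the $L_j$, with the following property. Let $0<\tau\le\tau_*$, let the deviation be at most $1/(10m)-\tau$, and let $U$ lock the first $N$ points of a run.*

*(a$_j$) For $1\le j\le m$, there are a $U$-move of size $\tau$ and a function $U'\in U\mathcal A$ such that, after the move, $U'$ locks the first $N+T_{j-1}$ points and*

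$$\max\{|\psi_j(x)|,|U'(x)|\}\ge\tau^{b_j}\quad\text{whenever }|U(x)|\ge\tau.\tag{4.4}$$

*(b$_j$) For $1\le j<m$, there is a $U$-move of size $\tau$ after which each of the next $T_j$ points $y$ satisfies*

$$\max_{i\le j}|F_i(y)|\ge\tau^{A_j}\quad\text{whenever }|U(y)|\ge\tau.\tag{4.5}$$

**Proof.** Constants in this proof depend only on $m$, $k$ and the $L_j$.

*(a$_j$) implies (b$_j$).* Put $U_0=U$, $\tau_0=\tau^2$ and $\tau_{n+1}=\tau_n^{2b_j}$. For $n=0,\dots,L_j-1$, apply (a$_j$) to $(U_n,\tau_n)$, and call the resulting function $U_{n+1}$. Together the moves form a $U$-move of size $\sum\tau_n\le\tau$, and $U_{L_j}$ locks the first $N+T_j$ points.

Let $y$ be one of these points, with $|U(y)|\ge\tau$. Since $U_{L_j}(y)=0$, there is a first $n$ with $|U_{n+1}(y)|<\tau_{n+1}$. By (4.4), $|\psi_j(y)|\ge\tau_n^{b_j}$ just after move $n$. The later moves have total size at most $2\tau_n^{2b_j}$. So at the end

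$$|\psi_j(y)|\ge\tau_{L_j}=\tau^{2(2b_j)^{L_j}}.$$

Now (4.3) gives (4.5).

*(b$_{j-1}$) implies (a$_j$).* Write $d=d_j$. First apply (b$_{j-1}$) with $\tau^3$ in place of $\tau$. Let $Y$ be the set of the next $T_{j-1}$ points, and let $\psi=\psi_j$, both taken after this move. Put

$$Y_0=\{y\in Y:\ |U(y)|\ge\tau^3,\ |\psi(y)|\le\tau\}.$$

For $y\in Y\setminus Y_0$, let $e_y=(U-U(y))/2$ if $|U(y)|<\tau^3$, and let $e_y=(\psi-\psi(y))/3$ otherwise. The function

$$V=U\prod_{y\in Y\setminus Y_0}e_y^{k+1}$$

has norm at most one and is $k$-flat on $Y\setminus Y_0$. If $|U(x)|\ge\tau^2$ and $|\psi(x)|\le\tau^2$, then each $|e_y(x)|$ is at least $\tau^3$, so $|V(x)|\ge\tau^{2+3d}$.

Let $\theta=\tau^{6+3d}$. We choose $\epsilon\in[0,\tau^3]$ so that $\psi'=\psi+\epsilon V$ satisfies

$$|\psi'(y)|\ge\theta\quad\text{for each }y\in Y\text{ with }|U(y)|\ge\tau^2.\tag{4.6}$$

This is automatic if $|\psi(y)|>\tau^2$. Every other such point excludes a set of $\epsilon$ of length at most $2\theta/\tau^{2+3d}=2\tau^4$. So a choice exists once $2T_{j-1}\tau<1$.

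Write $\Delta=\epsilon V$. We now alter the $g_{ji}$ so that replacing $\psi$ by $\psi'$ changes no answer on $Y$. Let

$$Q(Z)=\prod_{y\in Y_0}(Z-\psi(y))^{k+1},$$

and let $\varrho_n$ be the remainder of $Z^n$ modulo $Q$. The polynomial $Q$ has degree at most $d$, and its roots have modulus at most $\tau$. Rescaling $Z$ by $\tau$ shows that the coefficients of $\varrho_n$ are $O(\tau^{n-d})$ for $n<\mu_j$. Put

$$D=\sum_{n<\mu_j}\binom{\mu_j}{n}\psi^n\Delta^{\mu_j-1-n},\qquad D_0=\sum_{n<\mu_j}\binom{\mu_j}{n}\varrho_n(\psi)\Delta^{\mu_j-1-n}.$$

Then $(\psi')^{\mu_j}-\psi^{\mu_j}=\Delta D$, the difference $D-D_0$ is $k$-flat on $Y_0$, and

$$\|D_0\|=O(\tau^{\mu_j-1-d}).$$

For each $y\in Y_0$, assertion (b$_{j-1}$) provides an index $i(y)<j$ with $|F_{i(y)}(y)|\ge\tau^{3A_{j-1}}$. Expand

$$\Pi=\prod_{y\in Y_0}\left(1-\frac{F_{i(y)}}{F_{i(y)}(y)}\right)^{k+1}=1+\sum_{i<j}\Pi_iF_i.$$

The function $\Pi$ is $k$-flat on $Y_0$, and $\Pi_i\in\mathcal A$ has norm $O(\tau^{-3A_{j-1}d})$.

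Replace $\psi$ by $\psi'$ and $g_{ji}$ by $g_{ji}+\Delta D_0\Pi_i$. Since

$$\mu_j=6A_{j-1}d\ge3A_{j-1}d+d+2,$$

we have $\|D_0\Pi_i\|=O(\tau)$. So this is a $U$-move of size $\tau^3$. It does not affect $F_1,\dots,F_{j-1}$, and it changes $F_j$ by

$$\Delta D+\Delta D_0(\Pi-1)=\Delta\,\big[(D-D_0)+D_0\Pi\big].$$

The bracket is $k$-flat on $Y_0$. The factor $\Delta$ is $k$-flat on $Y\setminus Y_0$ and at the first $N$ points. By (4.2), the changes in $F_{j+1},\dots,F_m$ are multiples of the change in $F_j$. Hence the first $N+T_{j-1}$ points of the run are unchanged. The two moves have total size at most $2\tau^3\le\tau$.

It remains to define $U'$. For $y\in Y$, let $e_y'=(U-U(y))/2$ if $|U(y)|<\tau^2$, and let $e_y'=(\psi'-\psi'(y))/3$ otherwise. Then

$$U'=U\prod_{y\in Y}(e_y')^{k+1}$$

locks the first $N+T_{j-1}$ points. Suppose $|U(x)|\ge\tau$. If $|\psi'(x)|\ge\theta/2$, then (4.4) holds. Otherwise (4.6) gives $|e_y'(x)|\ge\theta/6\ge\tau^{7+3d}$ for all $y\in Y$, and so

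$$|U'(x)|\ge\tau^{1+d(7+3d)}\ge\tau^{11d^2}.$$

This proves (a$_j$).

*Proof of (a$_1$).* Here $Y=\{y_{N+1}\}$, and no $U$-move changes this point. Take $V=U$, choose $\psi'$ as in (4.6), leave the other data unchanged, and define $U'$ as above. The same estimates give (4.4), and the induction is complete. $\square$

**Theorem 4.1.** *For every $k$-method there is a system (4.2), whose only zero has corank $m-1$ and multiplicity $\mu_1\cdots\mu_m$, at which the efficiency of the method is at most*

$$\frac{\log\big(44(k+1)^2T^2\big)}{T},\qquad T=L_1\cdots L_{m-1}.\tag{4.7}$$

**Proof.** Consider the countably many runs in which $\delta$ and the real and imaginary parts of the coordinates of $x_0$ are rational. We build $F$ in stages $n=0,1,2,\dots$ and assign each stage to one run. Using sufficiently long blocks, we arrange that the stages of each run have upper density one. A stage locks $T$ more points of its run.

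Start with $\psi_j=x_j$, $g_{ji}=0$, $U=1$ and a sufficiently small $\tau_0$. Put $\tau_{n+1}=\tau_n^{4b_m}$. We maintain the following condition at the start of stage $n$: the function $U$ locks all points treated so far, and $|U(z)|\ge\sqrt{\tau_n}$ at the current zero $z$.

Apply (a$_m$) with $\tau_n$ to the run of this stage. Let $N$ be the number of its points now treated, and put $\sigma=\tau_n^{b_m}$. The new zero $z'$ is within $2\tau_n$ of $z$, and $U$ is $2m$-Lipschitz there. So $|U(z')|\ge\tau_n$. Since $\psi_m(z')=0$, inequality (4.4) gives $|U'(z')|\ge\sigma$.

Consider the further move $\psi_m\mapsto\psi_m+\sigma^2U'$, and let $z''$ be the resulting zero. The new $\psi_m$ is $2$-Lipschitz on the polydisc of radius $1/2$, and its modulus at $z'$ is at least $\sigma^3$. Hence

$$\sigma^3/2\le\|z'-z''\|\le2\sigma^2.$$

This move does not change the output $z_N$. By making it or omitting it, we put the zero at distance at least $\sigma^3/4$ from $z_N$. In either case $|U'|\ge\sigma-4m\sigma^2\ge\sqrt{\tau_{n+1}}$ at the zero. We continue with $U'$ in place of $U$.

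The sizes of all moves sum to at most $4\tau_0$. So the deviations stay admissible, and the data converge in $\mathcal A$. At each locked point, the derivatives of $F$ up to order $k$ are eventually constant. The limit system therefore produces exactly the runs that were constructed.

After stage $n$ the zero moves by at most $8\tau_{n+1}=8\sigma^4$ in total. Thus the limit zero $x^*$ and the output considered at stage $n$ satisfy

$$\|z_N-x^*\|\ge\sigma^3/4-8\sigma^4\ge\tau_{n+1}=\tau_0^{(4b_m)^{n+1}}.$$

For every run, $N/(nT)\to1$ along a subsequence of its stages. So no run satisfies the estimate of Definition 2.1 with $E>\log(4b_m)/T$. Among the runs there are inputs with $\|x_0-x^*\|\le\delta$ and $\delta$ arbitrarily small. Since $4b_m=44(k+1)^2T^2$, this proves (4.7). $\square$

## 5 Applications

### 5.1 The optimal order of convergence

**Theorem 5.1.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, $m\ge2$, $1\le\nu\le m$ and $k\ge0$. There are positive constants $c_1,c_2,\mu_0$, depending only on $m$ and $k$, such that for each integer $\mu\ge\mu_0$,*

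$$c_1\left(\frac{\log\log\mu}{\log\mu}\right)^{\min\{\nu,m-1\}}\le E_k(m,\nu,\mu)\le c_2\left(\frac{\log\log\mu}{\log\mu}\right)^{\min\{\nu,m-1\}}.$$

*The lower estimate is attained by a method that uses only values of $F$.*

**Proof.** Put $e=\min\{\nu,m-1\}$. Take $P=\mu$ in Theorem 3.1 if $\nu=m$, and in Corollary 3.1 otherwise. An iteration has order $q$ and costs $\lesssim\Lambda(\mu)^{e-1}\log\mu$ values. Since $\log\log\mu\lesssim\log q$, the lower estimate follows.

For the upper estimate, it suffices to consider systems in $e+1$ variables. Indeed, appending the equations $x_{e+2}=\dots=x_m=0$ preserves corank and multiplicity, and a method for the enlarged system yields one for the original system. Apply Theorem 4.1 in $e+1$ variables with

$$L_1=\lfloor c\log\mu\rfloor,\qquad L_2=\dots=L_e=\lfloor c\Lambda(\mu)\rfloor.$$

By (4.1),

$$\log\mu_{j+1}=\log\mu_j+L_j\log(2b_j)+\log(18d_{j+1}).\tag{5.1}$$

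Here $b_1$ depends only on $k$, and all $\log b_j$ and $\log d_j$ are $O(\log\log\mu)$. So $\mu_1\cdots\mu_{e+1}\le\mu$ if $c=c(m,k)$ is small and $\mu$ is large. The corank is $e\le\nu$. Finally, $T$ has the order $\Lambda(\mu)^{e-1}\log\mu$, so (4.7) is $O(\Lambda(\mu)^{-e})$. $\square$

**Corollary 5.1.** *Let $m\ge2$. No $k$-method has efficiency bounded below by a positive constant at all zeros of corank one and finite multiplicity.*

### 5.2 Dependence on the corank

**Corollary 5.2.** *Fix $k$. For every $m\ge2$ and every $k$-method in $m$ variables, there is a zero of corank $m-1$ and multiplicity $\exp(O(m^3))$ at which the efficiency is $O(m2^{-m})$.*

**Proof.** Take all $L_j=2$ in Theorem 4.1. Then $T=2^{m-1}$, and (5.1) gives $\log\mu_j=O(j^2)$. $\square$

In particular, no $k$-method doubles the number of correct digits with a number of evaluations polynomial in $m$ and $\log\mu$ jointly.

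### 5.3 Least squares solutions

The limits considered in [14] are zeros of $DF(\cdot)^\dagger F(\cdot)$. Theorem 3.1 applies to these with no condition on the rank or on the residual.

**Corollary 5.3.** *Let $F$ be real analytic, $m\ge2$ and $DF(x^*)^\dagger F(x^*)=0$. Suppose that $\sum_iF_i^2$ is not constant near $x^*$. For all sufficiently large $P$, the method of section 3 applied to $DF^TF$ converges from a ball around $x^*$ to a zero of $DF(\cdot)^\dagger F(\cdot)$, with the error estimate of Theorem 3.1. Each iteration uses $\lesssim\Lambda(P)^{m-2}\log P$ evaluations of $F$ and $DF$.*

**Proof.** The matrices $DF(x)^\dagger$ and $DF(x)^T$ have the same kernel. So $DF^\dagger F$ has the same zeros as the analytic map $DF^TF$, which is not identically zero. $\square$

### 5.4 Concluding remark

The results determine, up to constant factors, the asymptotic number of evaluations needed at an isolated singular zero of given corank and large multiplicity. They have four limitations.

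- They concern exact arithmetic. The intermediate accuracy of the method exceeds that of its output by a factor polynomial in $P$ in the number of digits, so no polylogarithmic bound on bit operations is claimed.
- The radius $\delta_*$ is shown to be positive, but is not estimated in the manner of [14, 18].
- At non-isolated zeros, $P_0$ is shown only to be finite.
- Theorem 4.1 concerns deterministic methods that access an analytic system through evaluations. It does not cover algorithms that read the coefficients of a polynomial system.
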